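# Reliable decisions in societies with opinion leaders and mediators: an exponential hierarchy of layers under unanimity

Claude

*Autonomous unpublished manuscript*

**Abstract.** An opinion leader-follower through mediators system (OLFM system) is a layered society in which an actor gives up its initial decision only when all its predecessors oppose it, and in which the outcome is settled by majority. We ask what is gained by adding layers. A system *implements* a simple game, played by $m$ actors of its first layer, with error $\varepsilon$ if on every profile of these players it reaches the decision of the game with probability at least $1-\varepsilon$. The initial decisions of the other actors are independent and uniform.

For every fixed $k\ge2$ we give explicit games that, at error $2^{-m}$, are implemented with $k+1$ layers and $O(m^3)$ actors, but need $2^{\Omega(m^{1/(6k)})}$ actors with $k$ layers. For $k=2$ we obtain the optimal bound $2^{\Omega(m)}$, already at a small constant error. The majority of majorities of three needs $2^{\Omega(m)}$ actors at error $2^{-m}$, whatever the number of layers. Some restriction on the error is necessary. At error $0$ mediators save nothing, and at error $1/3$ all these games are implemented with three layers and polynomially many actors.

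## 1 Introduction

According to the two-step flow theory of communication, most people receive their opinions through a smaller group of opinion leaders [12]. Van den Brink, Rusinowska and Steffen turned this theory into a model of collective choice, the *opinion leader-follower systems* (OLF systems) [2,3]. Every actor starts with a binary decision, the followers revise theirs after looking at their leaders, and the society votes by majority. Under *unanimity*, a follower changes its mind only if all its leaders disagree with it. For this rule they axiomatized the *satisfaction* score, which counts the initial decision vectors on which an actor gets the outcome that it wanted.

Riquelme [16] added *mediators*, who both receive and exert influence, and proposed an axiomatization of satisfaction for the resulting OLFM systems. The purpose of the extension was to describe flows of communication with more than two steps. This raises a basic question. Can a society with several steps make decisions that no two-step society of comparable size can make? If so, is there a number of steps after which nothing more is gained?

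In this paper we answer both questions for reliable decisions under unanimity. We regard $m$ actors of the first layer as the players of a simple game. All initial decision vectors of the other actors are equally likely, as they are for the satisfaction score. On every profile of the players, the society must reproduce the game with probability at least $1-\varepsilon$. Two layers and exponentially many actors suffice for every decisive game, so the question concerns the number of actors.

Our main result is that every additional layer can give an exponential saving. For each fixed $k\ge2$ and each large multiple $m$ of $3^k$, we define a game $\Gamma_k$ with the following properties (Theorems 2 and 4).

- With $k+1$ layers, $O(m^2\log(1/\varepsilon))$ actors implement $\Gamma_k$ with error $\varepsilon$, for any $0<\varepsilon\le1/3$.
- With $k$ layers, at least $1/\big(2\varepsilon+2^{-m^{1/(6k)}}\big)$ actors are needed. In fact, however many actors there are, on some profile the expected share of votes for the correct decision is at most $\frac12+2^{-m^{1/(6k)}}$.

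The lower bound allows arbitrary degrees, auxiliary opinion leaders and edges that skip layers. It is superpolynomial whenever $\varepsilon=m^{-\omega(1)}$. For $k=2$, which compares OLF systems with a single layer of mediators, we prove a bound of $2^{\Omega(m)}$ at a small constant error (Theorem 1). We also show that an electoral college with districts of three voters needs $2^{\Omega(m)}$ actors at error $2^{-m}$, with any number of layers (Theorem 3). The hierarchy collapses to two layers at error $0$, and for our games it collapses to three layers at error $1/3$ (Propositions 1 and 2).

The closest work on influence models is by Molinero, Riquelme and Serna. For the related influence games, they proved that every simple game has a representation. They also showed, by counting, that unweighted representations with polynomially many agents do not always exist [13]. Later they proved that satisfaction is #P-hard to compute in generalized OLF models [14]. We know of no earlier result that separates societies by their number of layers.

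The closest work in circuit complexity is the exponential depth hierarchy of Håstad and Goldmann for monotone threshold circuits [10]; see also [4]. Once the initial decisions of the non-players are fixed, a system with $k$ layers is such a circuit, of depth $k$. However, every $\Gamma_k$ has monotone threshold circuits of depth three and linear size. So for $k\ge3$ our lower bound cannot come from a bound for those circuits.

We start instead from a known algebraic feature of unanimity, the cancellative form of the threshold voter model [5,17]. It implies that the expected decision of every actor is a polynomial with nonnegative coefficients. The main new ingredient is an inequality between these coefficients that detects the number of layers and does not depend on the number of actors (Lemma 7).

Section 2 defines the systems, the notion of implementation and our games. Section 3 treats OLF systems. Section 4 treats OLFM systems and proves the hierarchy. We close with some open questions.

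## 2 Simple games and implementation

We write $1$ for "yes" and $-1$ for "no". For a set $X$ of coordinates, let $\chi_X(y)=\prod_{i\in X}y_i$. Every real function $F$ on a cube $\{-1,1\}^N$ has a unique expansion $F=\sum_X\widehat F(X)\chi_X$. It is *odd* if $F(-y)=-F(y)$, that is, if only sets of odd size occur. The constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $k$ and on nothing else.

**Definition 1.** A *decisive simple game* on a set $N$ of $m$ players is a monotone odd function $f:\{-1,1\}^N\to\{-1,1\}$. The vectors $y\in\{-1,1\}^N$ are its *profiles*. The coalition $\{i: y_i=1\}$ is *winning* if $f(y)=1$.

**Definition 2.** A *system* is an acyclic digraph on a set $V$ of $n$ actors, with $n$ odd. Let $P(j)$ be the set of predecessors of $j$, and call $j$ a *source* if $P(j)=\emptyset$. Given initial decisions $x\in\{-1,1\}^V$, the final decisions are computed in topological order:
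$$
c_j=\begin{cases} b&\text{if } P(j)\ne\emptyset\text{ and } c_i=b\text{ for all } i\in P(j),\\ x_j&\text{otherwise.}\end{cases}
$$
The *collective decision* is $C=\operatorname{sign}\sum_jc_j$. The *depth* is the largest number of actors on a directed path.

The system is an *OLFM system with $k$ layers* [16] if $V$ is partitioned into $\mathcal L_1,\dots,\mathcal L_k$, where $\mathcal L_1$ is the set of sources and every edge goes from some $\mathcal L_i$ to $\mathcal L_{i+1}$. It is an *OLF system* if $k\le2$.

The sources are the opinion leaders and the independent actors. A non-source is a mediator if it has successors, and a follower otherwise. A system with $k$ layers has depth at most $k$.

We use two descriptions of the decision of a non-source $j$. The first is
$$
c_j=\max_{i\in P(j)}c_i\ \text{ if } x_j=1,\qquad c_j=\min_{i\in P(j)}c_i\ \text{ if } x_j=-1. \tag{1}
$$
It shows that $c$ and $C$ are monotone and odd in $x$. For the second, let $x_j$ be uniform and independent of the other initial decisions. Given the final decisions of the earlier actors, $c_j$ then has mean
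$$
U_j(c)=\prod_{i\in P(j)}\frac{1+c_i}{2}-\prod_{i\in P(j)}\frac{1-c_i}{2}=2^{1-|P(j)|}\sum_{O\subseteq P(j),\ |O|\text{ odd}}\chi_O(c). \tag{2}
$$

**Definition 3.** Let $f$ be a decisive simple game whose players are sources of a system. Given a profile $y$, the players start from $y$, and all other actors start from independent uniform decisions. The system *implements $f$ with error $\varepsilon$* if $\Pr[C\ne f(y)\mid y]\le\varepsilon$ for every $y$. Its *margin* for $f$ is
$$
\min_y\ \frac1n\sum_{j\in V}\mathbb E[f(y)c_j\mid y].
$$

A margin of $\delta$ means that, on the worst profile, the expected share of votes for $f(y)$ is $(1+\delta)/2$. The next lemma is a form of the discriminator argument of [8].

**Lemma 1.** *Let a system have margin $\delta$ for $f$.*

1. *If it implements $f$ with error $\varepsilon$, then $1/n\le2\varepsilon+\delta$.*
2. *For every distribution $\mu$ on profiles, $\delta\le\max_{v\in V}\mathbb E_\mu[c_v]+2\Pr_\mu[f=-1]$.*

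*Proof.* The quantity $\frac1nf(y)\sum_jc_j$ is at least $1/n$ when $C=f(y)$, and it is always at least $-1$. Hence $\delta\ge1/n-2\varepsilon$. For the second claim, average the inequality $f(y)c_j\le c_j+2\cdot\mathbf 1[f(y)=-1]$ over $j$ and over $y\sim\mu$. ∎

We shall need three classical results.

- **Hoeffding's inequality** [11]. If $Y$ is a sum of $s$ independent variables with values in $[-a,a]$, then $\Pr[Y\le\mathbb EY-u]\le\exp(-u^2/(2sa^2))$ for $u>0$.
- **Harris's inequality** [9]. For independent bits, two increasing events are nonnegatively correlated. An increasing event and a decreasing event are nonpositively correlated.
- **Bollobás's theorem** [1]. Let $(Q_i,K_i)$, $1\le i\le s$, be pairs of sets with $|Q_i|\le q$ and $|K_i|\le r$, such that $Q_i\cap K_j=\emptyset$ if and only if $i=j$. Then $s\le\binom{q+r}{q}$.

Now we define the games. Fix $k\ge2$. The *ternary tree* is the digraph whose actors are the words of length at most $k$ over $\{1,2,3\}$, with $P(w)=\{w1,w2,w3\}$ for $|w|<k$. It has $k+1$ layers, and its sources form the set $B=\{1,2,3\}^k$. We call the $2^k$ sources in $A=\{1,2\}^k$ *special*.

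For $y\in\{-1,1\}^B$, let $g_w(y)=\mathbb E[c_w\mid y]$. Disjoint subtrees are independent, so (2) gives
$$
g_w=y_w\quad(|w|=k),\qquad g_w=\tfrac14\,(g_{w1}+g_{w2}+g_{w3}+g_{w1}g_{w2}g_{w3})\quad(|w|<k). \tag{3}
$$
Put $g=\sum_{|w|<k}g_w$ and $D=2^{3^k-1}$.

**Lemma 2.** *The function $g$ is monotone and odd, and $Dg$ takes integer values. Its coefficients are nonnegative and sum to $(3^k-1)/2$. Moreover, $\widehat g(B)=1/D$, and $\widehat g(T)=0$ for every triple $T\subseteq A$.*

*Proof.* Monotonicity and oddness follow from (1). Let $h=k-|w|$. By induction in (3), the coefficients of $g_w$ are nonnegative integer multiples of $2^{1-3^h}$ and sum to $1$. The same induction shows that the product of all its $3^h$ variables has coefficient $2^{1-3^h}$. This gives every claim but the last.

The odd function $g_{w3}$ has no constant term, and none of its variables is special. So every monomial of $g_{w1}g_{w2}g_{w3}$ contains a non-special variable. By induction, the monomials of $g_w$ that contain only special variables have degree one. ∎

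**Definition 4.** The game $\Gamma_k$ has $m=3^kM$ players, divided into *districts* $B_1,\dots,B_M$, each a copy of $B$. Let $y^b$ be the profile of district $b$, and let $y_1$ be the decision of one fixed player, who breaks ties. The game is
$$
\Gamma_k(y)=\operatorname{sign}\Big(2D\sum_{b=1}^Mg(y^b)+y_1\Big).
$$
The game $\Delta$ has $m=3M$ players, with $M$ odd, in districts of three. Its decision is the majority of the $M$ district majorities.

Both games are decisive. In particular, the argument of the sign is an odd integer by Lemma 2.

*Example 1.* A district of $\Gamma_2$ consists of three groups of three players. Let $u_i$ be the common decision of group $i$ if the group is unanimous, and $0$ otherwise. Then $g=\frac54(u_1+u_2+u_3)+\frac14u_1u_2u_3$.

## 3 OLF systems

We first observe that mediators are unnecessary if size is ignored, or if no error is allowed.

**Proposition 1.** *Let $f$ be a decisive simple game with $m$ players.*

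1. *For $0<\varepsilon\le1/3$, some OLF system with $O(4^m\log(1/\varepsilon))$ actors implements $f$ with error $\varepsilon$.*
2. *If a system implements $f$ with error $0$, then so does an OLF system on the same actors.*

*Proof.* By oddness it suffices to consider profiles with $f(y)=1$.

For each of the $2^{m-1}$ winning coalitions $X$, take $R\ge2m+2$ followers with predecessor set $X$. Add one independent actor if this is needed to make $n$ odd. Some winning coalition unanimously says yes, and none unanimously says no. So the expected total vote of the followers is at least $R$. By Hoeffding's inequality this total exceeds $R/2\ge m+1$, except with probability $\exp(-R/2^{m+2})$. This proves the first claim.

For the second claim, give each non-source as predecessors all the sources from which it was reachable. Suppose that all non-players start from $-1$. By (1), in both systems a non-source ends at $1$ exactly when all those sources do. So the new system has $C=1$ for these initial decisions, and by monotonicity for all others. ∎

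For $\Gamma_2$, the exponential size in Proposition 1 cannot be avoided. The proof combines a trade, in the spirit of [18], with a random restriction, in the spirit of [6].

**Theorem 1.** *There is a constant $\varepsilon_0>0$ such that every OLF system that implements $\Gamma_2$ with error $\varepsilon_0$ has $2^{\Omega(m)}$ actors.*

*Proof.* Fix a triple $T\subseteq A$ and put $\rho=1/(8D)$. Let $\mu$ be the distribution on $\{-1,1\}^B$ whose density, relative to the uniform distribution, is
$$
1+\tfrac13\Big(\chi_B-\chi_T-\rho\sum_{i\in B}y_i\Big).
$$
Lemma 2 gives $\mathbb E_\mu g\ge\frac13(1/D-4\rho)>0$.

For a nonempty set $X$ of players, let $u_X$ be their common decision if they are unanimous, and $0$ otherwise. By the expansion in (2), there is a constant $0<\kappa\le1$ such that, for all nonempty $X\subseteq B$,
$$
\mathbb E_\mu u_X=\tfrac13\,2^{1-|X|}\big(\mathbf 1[X=B]-\mathbf 1[T\subseteq X]-\rho|X|\big)\le-2\kappa.
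$$
By the law of large numbers, there is $s_0\ge2$ such that, for $s\ge s_0$, independent samples $y^1,\dots,y^s$ from $\mu$ satisfy $\sum_bg(y^b)>0$ with probability at least $1-\kappa/2$. Choose $s\in\{s_0,s_0+1\}$ with $M-s$ even, and let $\lambda$ be the law of the samples conditioned on this event. Then $\mathbb E_\lambda u_X\le-\kappa$ whenever $X$ lies in a single district. Put $\varepsilon_0=2^{-9(s_0+1)-1}$.

Let $M>s$, and consider an OLF system that implements $\Gamma_2$ with error $\varepsilon_0$. Draw the initial decisions of the non-players. By (1), each $c_j$ becomes a constant, or the minimum or the maximum of the decisions of a nonempty set $X_j$ of players.

Independently, split the districts uniformly at random into sets $Z^0,Z^+,Z^-$ of sizes $s,\frac{M-s}2,\frac{M-s}2$. Fix the players of $Z^+$ to $1$ and those of $Z^-$ to $-1$. Their contributions to $\sum_bg(y^b)$ cancel. Call $j$ *alive* if $c_j$ is still a nonconstant function of the profile $z$ of $Z^0$. Call it *split* if, in addition, $X_j$ meets at least two districts of $Z^0$. Let $W$ and $W'$ be the numbers of alive and split actors.

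With probability at least $1-2^{9s}\varepsilon_0\ge1/2$, the system is correct on all $2^{9s}$ profiles $z$. For an alive actor we have $c_j(z)-c_j(-z)=2u_X(z)$, where $X$ is the part of $X_j$ in $Z^0$. So, when the system is correct on all $z$,
$$
0<\mathbb E_{z\sim\lambda}\sum_j\big(c_j(z)-c_j(-z)\big)\le-2\kappa(W-W')+2W',
$$
and hence $W'>\kappa W/2$. With the convention $0/0=0$, we obtain $\mathbb E[W'/W]\ge\kappa/4$.

Now we bound this expectation from above, for any fixed initial decisions of the non-players. Let $d=s+\lceil\log_2(8n/\kappa)\rceil$. Call $j$ *wide* if $X_j$ meets more than $d$ districts, and *narrow* otherwise. A minimum is alive only if $X_j$ avoids $Z^-$, and a maximum only if $X_j$ avoids $Z^+$. So a wide actor is alive with probability at most $2^{s-d}$. The probability that any wide actor is alive is therefore at most $\kappa/8$.

For the narrow minima, condition on $Z^-$, and list $Z^0$ in random order as $b_1,\dots,b_s$. Let $\mathcal N_b$ be the set of narrow minima for which $X_j$ meets district $b$ and avoids $Z^-$. All members of $\mathcal N_{b_i}$ are alive, so $W\ge|\mathcal N_{b_i}|$. Given $b_i$, each of them is split with probability at most
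$$
\frac{d(s-1)}{(M+s)/2-1}\le\frac{2ds}M.
$$
Every split narrow minimum lies in some $\mathcal N_{b_i}$. So these actors contribute at most $2ds^2/M$ to $\mathbb E[W'/W]$. The same holds for the narrow maxima, by conditioning on $Z^+$.

It follows that $\kappa/4\le\kappa/8+4ds^2/M$. Thus $d=\Omega(M)$, and $\log n=\Omega(m)$. ∎

## 4 OLFM systems

With $k+1$ layers, $\Gamma_k$ has a small implementation.

**Theorem 2.** *For fixed $k\ge2$ and $0<\varepsilon\le1/3$, some OLFM system with $k+1$ layers and $O(m^2\log(1/\varepsilon))$ actors implements $\Gamma_k$ with error $\varepsilon$. Its margin is $\Omega(1/m)$.*

*Proof.* Let $R\ge2m$, with $m+R$ odd. On each district build $2DR$ ternary trees, which share the players of the district as sources and are otherwise disjoint. Add $R$ followers whose only predecessor is the tie-breaking player. Then $n=m+R+DRM(3^k-1)$ is odd, and
$$
\mathbb E\Big[\sum_jc_j\,\Big|\,y\Big]=\sum_{i\in N}y_i+R\Big(2D\sum_bg(y^b)+y_1\Big).
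$$
This number has sign $\Gamma_k(y)$ and absolute value at least $R/2$, which gives the margin.

Given $y$, the non-sources of the $2DRM$ trees contribute independent totals in $[-3^k,3^k]$. By Hoeffding's inequality the error is at most $\exp(-R/(16\cdot9^kDM))$. So $R=O(m\log(1/\varepsilon))$ suffices. ∎

### 4.1 Properties of unanimous influence

In this subsection the initial decisions of the non-sources are independent and uniform. They are also independent of the decisions of the sources, which may be correlated with each other.

Call a function on a cube *positive definite* if all its coefficients are nonnegative. This property is preserved by sums, by products, by averaging over a variable and by setting a variable to $1$. Call a distribution positive definite if its density is. Densities are always relative to the uniform distribution. A positive definite function has nonnegative mean under a positive definite distribution.

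If the decisions of the sources have density $\varphi$, then by (2) the vector $c$ has density
$$
\Phi(c)=\varphi(c)\prod_{j\text{ non-source}}\big(1+c_jU_j(c)\big). \tag{4}
$$
Each factor of the product is positive definite and takes values in $[0,2]$. The next lemma is the acyclic form of the duality for the threshold voter model [5,17]. The expansion (4) is of the kind used for the first Griffiths inequality [7].

**Lemma 3.** *If $F$ is positive definite on $\{-1,1\}^V$, then the conditional mean of $F(c)$, given the decisions of the sources, is a positive definite function of those decisions.*

*Proof.* This conditional mean is the uniform average of $F(c)\prod_j(1+c_jU_j(c))$ over the coordinates of the non-sources. ∎

This already gives a game for which no number of layers helps when the error is exponentially small.

**Theorem 3.** *Every system, of any size and depth, has margin at most $2e^{-m/24}$ for $\Delta$. If it implements $\Delta$ with error $\varepsilon$, then $n\ge1/(2\varepsilon+2e^{-m/24})$.*

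*Proof.* Let $\mu$ choose the profile of each district independently and uniformly among the four vectors with product $-1$. Then $-y$ has the positive definite density $\prod_b(1+\chi_{B_b})$. The function $\mathbb E[c_v\mid y]$ is odd, and it is positive definite by Lemma 3. Hence $\mathbb E_\mu[c_v]\le0$ for every actor $v$.

Three of the four vectors have majority $1$. So Hoeffding's inequality gives $\Pr_\mu[\Delta=-1]\le e^{-M/8}$. Both claims now follow from Lemma 1. ∎

To detect the depth we need lower bounds on the cubic coefficients.

**Definition 5.** Let $T$ be a set of three sources. A *tripod at $v$ with feet $T$* consists of a path, possibly trivial, from an actor $u$ to $v$, together with a path from each member of $T$ to $u$. Any two of these four paths share only $u$. The *body* of the tripod is the set of its non-sources.

For a set $Q$ of non-sources, let $\mathcal U_Q$ be the event that, for each $j\in Q$, the predecessors of $j$ all have the same final decision.

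**Lemma 4.** *Suppose that the decisions of the sources have a positive definite distribution. If $Q$ is the body of a tripod at $v$ with feet $T$, then*
$$
\mathbb E[\chi_T(c)\,c_v]\ge2^{-|Q|}\Pr[\mathcal U_Q].
$$

*Proof.* Write $\langle\cdot\rangle$ for the uniform average over $c\in\{-1,1\}^V$. Let $\Phi'$ be the expression (4) with the factors $j\in Q$ omitted. Expanding those factors shows that $\Phi-\Phi'\prod_{j\in Q}c_jU_j$ is positive definite. Therefore
$$
\mathbb E[\chi_Tc_v]=\langle\chi_Tc_v\Phi\rangle\ge\Big\langle\chi_Tc_v\,\Phi'\prod_{j\in Q}c_jU_j\Big\rangle.
$$
Let $O_j$ be the set of predecessors of $j$ along the edges of the tripod. It has one or three elements. So $U_j=\chi_{O_j}$ when $P(j)$ is unanimous, and $U_j=0$ otherwise. Every actor of the tripod occurs exactly twice in $\chi_Tc_v\prod_{j\in Q}c_j\chi_{O_j}$, so this product equals $1$.

The right-hand side is thus $\langle\mathbf 1_{\mathcal U_Q}\Phi'\rangle$. Since $\Phi'\ge2^{-|Q|}\Phi$ pointwise, the claim follows. ∎

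Now fix a set $A$ of sources. Let $c^+$ and $c^-$ be the final decision vectors obtained when all members of $A$ are set to $1$ and to $-1$, respectively, with all other initial decisions unchanged. Then $c^-\le c\le c^+$.

**Definition 6.** The *state* of an actor $j$ is $\sigma_j=(c_j^++c_j^-)/2\in\{-1,0,1\}$. The actor is *blocked* if it has a predecessor in state $1$ and a predecessor in state $-1$.

Rule (1) also holds for states. In particular, a blocked actor has $\sigma_j=x_j$, so its final decision does not depend on the members of $A$.

**Lemma 5.** *Suppose that the decisions of $A$ are uniform on $\{-1,1\}^A$ and independent of the decisions $z$ of the other sources, and that $z$ has a positive definite distribution. Then, for every set $Q$ of non-sources,*
$$
\Pr[\text{no member of }Q\text{ is blocked}]\le2^{|Q|+|A|}\Pr[\mathcal U_Q].
$$

*Proof.* For $J\subseteq Q$, let $\mathcal E_J^+$ be the event that $c_i^+=1$ for all predecessors $i$ of members of $J$. Let $\mathcal E_J^-$ be the event that $c_i^-=-1$ for all of them. Put $\alpha_J(z)=\Pr[\mathcal E_J^+\mid z]$. This function is positive definite, by Lemma 3 applied to a product of factors $(1+c_i)/2$. Reversing all signs gives $\Pr[\mathcal E_J^-\mid z]=\alpha_J(-z)$.

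An unblocked actor has no predecessor in state $-1$, or none in state $1$. So if no member of $Q$ is blocked, then $\mathcal E_J^+\cap\mathcal E_{J'}^-$ occurs for some $J\subseteq Q$, where $J'=Q\setminus J$. Given $z$, the first event is increasing in the initial decisions of the non-sources, and the second is decreasing. Hence
$$
\Pr[\mathcal E_J^+\cap\mathcal E_{J'}^-]\le\mathbb E[\alpha_J(z)\alpha_{J'}(-z)]\le\mathbb E[\alpha_J(z)\alpha_{J'}(z)]\le\mathbb E[\alpha_Q(z)]\le2^{|A|}\Pr[\mathcal U_Q].
$$
The first and third steps use Harris's inequality. The second holds because $\alpha_J(z)\big(\alpha_{J'}(z)-\alpha_{J'}(-z)\big)$ is positive definite. The last holds because $\mathcal U_Q$ occurs whenever $\mathcal E_Q^+$ occurs and all members of $A$ say yes. Summing over the $2^{|Q|}$ sets $J$ completes the proof. ∎

In bounded depth, all the blocking that matters to a given actor is usually done by few actors, however large the society is.

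**Lemma 6.** *For every $k\ge2$ there is an integer $\ell_k$ with the following property. Consider a system of depth at most $k$, a set $A$ of sources and a non-source $v$. Let $K$ be the set of blocked actors that have a path to $v$, possibly trivial, containing no other blocked actor. Then, for any fixed decisions of the sources and every integer $t\ge1$,*
$$
\Pr[\,|K|>\ell_kt\,]\le2^{-t}.
$$

*Proof.* We reveal initial decisions by a depth-first search. A *visit* to a non-source $u$, with *target* $\tau\in\{-1,1\}$, proceeds as follows.

1. Examine the predecessors of $u$ in a fixed order. Stop as soon as both states $1$ and $-1$ have been seen among them, or when all have been examined.
2. The state of a source or of a previously visited actor is known. To examine any other predecessor, call a visit to it. Its target is $-\tau$ if state $\tau$ has already been seen among the predecessors of $u$, and $\tau$ otherwise.
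3. After stopping, reveal $x_u$. This determines $\sigma_u$ and ends the visit.

We start by visiting $v$ with target $1$. The procedure is well defined because the graph is acyclic, and fewer than $k$ visits are open at any time. A visit to an unblocked actor examines all its predecessors. So every member of $K$ is visited.

Call a visit *costly* if its actor is blocked or if it calls a costly visit. There are at least $|K|$ costly visits. Call a costly visit *lucky* if $x_u=\tau$. Both the target and whether the visit is costly are known before $x_u$ is revealed. So if we list the costly visits in the order in which they end, their indicators of luck form an initial segment of a sequence of independent fair bits.

Call a costly visit *perfect* if it is lucky and so are all costly visits nested in it. We claim that a perfect visit ends with $\sigma_u=\tau$. If $u$ is blocked, then $\sigma_u=x_u=\tau$. Otherwise the visit calls a perfect visit. When that call ends, state $\tau$ has been seen among the predecessors of $u$: either it was seen earlier, or the call had target $\tau$ and we use induction. Since $x_u=\tau$, rule (1) gives $\sigma_u=\tau$.

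It follows that any visit, perfect or not, calls at most two perfect visits. Indeed, after the first one its own target $\tau$ has been seen. The second one then has target $-\tau$, returns state $-\tau$ and stops the examination. Consequently a perfect visit contains at most $2^k$ costly visits, itself included.

Consider a stretch of consecutive lucky entries of the list, and the time interval from the end of its first visit to the end of its last. At most $k$ entries of the stretch began before this interval. Every other entry lies in a maximal visit that begins and ends within the interval. Such a maximal visit is perfect, and its caller is open at one of the two ends of the interval. There are at most $2k$ such callers. So the stretch has at most $k+4k2^k$ entries, which is less than $L=8k2^k$.

Divide the sequence of fair bits into consecutive groups of $L$. If the list has more than $L2^Lt$ entries, then none of the first $2^Lt$ groups is entirely lucky. This has probability $(1-2^{-L})^{2^Lt}\le2^{-t}$. So we may take $\ell_k=L2^L$. ∎

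### 4.2 The hierarchy of layers

By Lemma 2, the root of the ternary tree responds to the product of all its sources, but not to the product of any three special ones. The next inequality shows that with one layer fewer this is impossible, even approximately.

**Lemma 7.** *For every $k\ge2$ there is a constant $a_k\ge1$ with the following property. Consider a system of depth at most $k$ and a set $A$ of $2^k$ sources, with decisions distributed as in Lemma 5. Let $\psi$ be a function of $z$ with $|\psi|\le1$. Then, for every actor $v$ and every integer $t\ge1$,*
$$
\mathbb E[\psi\,\chi_A\,c_v]\le2^{-t}+a_kt^{3k-3}\sum_{T\subseteq A,\ |T|=3}\mathbb E[\chi_T\,c_v].
$$

*Proof.* All terms of the sum are nonnegative by Lemma 3. If $v$ is a source, the left-hand side is zero. So assume that $v$ is not a source.

Let $\mathcal Q$ be the family of bodies of tripods at $v$ with feet in $A$. A tripod is the union of three paths from a source to $v$, so its body has at most $q=3k-3$ actors. We first show that
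$$
\mathbb E[\psi\chi_Ac_v]\le\Pr[\text{some }Q\in\mathcal Q\text{ has no blocked member}]. \tag{5}
$$
Fix all initial decisions outside $A$. The average of $\chi_Ac_v$ over the decisions of $A$ is zero unless $c_v$ depends on every member of $A$. Suppose that it does.

A non-source changes its final decision only if one of its predecessors does. So from each $i\in A$ there is a path to $v$ along which all final decisions depend on $i$. The actors on this path have state $0$ and are unblocked. In the union of these paths, keep one outgoing edge for each actor other than $v$, and follow the kept edges from $A$. This gives a tree directed towards $v$, with $2^k$ leaves and at most $k-1$ edges on each path. Some actor must have at least three predecessors in this tree. Hence the tree contains a tripod at $v$ with feet in $A$, which proves (5).

The family $\mathcal Q$ may be very large, so we pass to a representative subfamily, as in [15]. Put $r=\ell_kt$. Choose a minimal $\mathcal Q'\subseteq\mathcal Q$ such that every set of at most $r$ actors that is disjoint from a member of $\mathcal Q$ is also disjoint from a member of $\mathcal Q'$. By minimality, for each $Q\in\mathcal Q'$ there is a set of at most $r$ actors that misses $Q$ and meets every other member of $\mathcal Q'$. Bollobás's theorem gives
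$$
|\mathcal Q'|\le\binom{q+r}{q}\le(r+1)^q.
$$

Let $K$ be the set of Lemma 6. A body $Q\in\mathcal Q$ has no blocked member if and only if $Q\cap K=\emptyset$, because the last blocked actor on any path to $v$ belongs to $K$. So if $|K|\le r$ and the event in (5) occurs, then some $Q\in\mathcal Q'$ has no blocked member. Lemmas 6, 5 and 4 now give
$$
\begin{aligned}
\mathbb E[\psi\chi_Ac_v]&\le2^{-t}+\sum_{Q\in\mathcal Q'}\Pr[\text{no member of }Q\text{ is blocked}]\\
&\le2^{-t}+(r+1)^q\,2^{2q+2^k}\max_{T\subseteq A,\ |T|=3}\mathbb E[\chi_Tc_v].
\end{aligned}
$$
We may take $a_k=(\ell_k+1)^q\,2^{2q+2^k}$. ∎

We can now prove the main result.

**Theorem 4.** *Fix $k\ge2$, and let $m$ be a sufficiently large multiple of $3^k$. Every system of depth at most $k$, whatever its number of actors, has margin at most $2^{-m^{1/(6k)}}$ for $\Gamma_k$. If it implements $\Gamma_k$ with error $\varepsilon$, then*
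$$
n\ge\frac1{2\varepsilon+2^{-m^{1/(6k)}}}.
$$
*In particular, at error $2^{-m}$ the game $\Gamma_k$ needs at least $2^{m^{1/(6k)}-1}$ actors with $k$ layers, whereas $O(m^3)$ actors suffice with $k+1$ layers.*

*Proof.* Put
$$
t=\lceil m^{1/(6k-3)}\rceil,\qquad\theta=8^{-k},\qquad\eta=\frac{\theta}{2a_kt^{3k-2}}.
$$
Let $\mathcal T$ be the set of triples of special players of a district. Define distributions $\mu^+$ and $\mu^-$ on the profiles of a district by the densities
$$
1+\eta\chi_B\pm\theta\sum_{T\in\mathcal T}\chi_T.
$$
Both are nonnegative, since $|\mathcal T|\le8^k/6$, and $\mu^+$ is positive definite. Let $\mu$ choose all districts independently from $\mu^-$. We show that under $\mu$ the game almost always says yes, while no actor has an appreciable bias towards yes.

By Lemma 2, $\mathbb E_{\mu^-}g=\eta/D$. The game says yes whenever $\sum_bg(y^b)>0$. Since $M\eta^2=\Omega(m/t^{6k-4})=\Omega(t)$, Hoeffding's inequality gives
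$$
\Pr_\mu[\Gamma_k=-1]\le\exp\Big(-\frac{M\eta^2}{2\cdot9^kD^2}\Big)=e^{-\Omega(t)}. \tag{6}
$$

Now fix an actor $v$, and let $p(y)=\mathbb E[c_v\mid y]$. This function is odd, and it is positive definite by Lemma 3. Its coefficients sum to $p(1,\dots,1)\le1$.

Call $X\subseteq N$ *admissible* if its intersection with each district is empty, the whole district, or a triple of special players. Let $u(X)$ be the number of whole districts in $X$, and $s(X)$ the number of such triples. Put
$$
w(X)=\widehat p(X)\,\eta^{u(X)}\theta^{s(X)}\ge0.
$$
All sums below run over admissible sets. Since the districts are independent, $\mathbb E_\mu[c_v]=\sum_X(-1)^{s(X)}w(X)$.

If $w(X)\ne0$, then $|X|$ is odd, and so $u(X)+s(X)$ is odd. Thus an even $s(X)$ forces $u(X)\ge1$, and in all cases $(-1)^{s(X)}\le2u(X)-1$. Hence
$$
\mathbb E_\mu[c_v]\le2\sum_Xu(X)w(X)-\sum_Xw(X). \tag{7}
$$

For each district $b$ we apply Lemma 7 as follows. District $b$ and the non-player sources are uniform, and every other district has law $\mu^+$, all independently. The set $A$ consists of the special players of $B_b$, and $\psi=\chi_{B_b\setminus A}$. Expanding $p$ on both sides of the lemma gives
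$$
\frac1\eta\sum_{X\supseteq B_b}w(X)\le2^{-t}+\frac{a_kt^{3k-3}}\theta\sum_{|X\cap B_b|=3}w(X).
$$
We multiply by $2\eta$ and sum over $b$. By the choice of $\eta$,
$$
2\sum_Xu(X)w(X)\le2M2^{-t}+\frac1t\sum_Xs(X)w(X). \tag{8}
$$
If $s(X)>t$, then $s(X)w(X)\le s(X)\theta^{s(X)}\widehat p(X)\le2^{-t}\widehat p(X)$. So $\sum_Xs(X)w(X)\le t\sum_Xw(X)+2^{-t}$. Together with (7) and (8), this yields
$$
\mathbb E_\mu[c_v]\le(2M+1)2^{-t}. \tag{9}
$$

By (6), (9) and Lemma 1, the margin is at most $(2M+1)2^{-t}+2e^{-\Omega(t)}$. For large $m$ this is at most $2^{-m^{1/(6k)}}$. The bound on $n$ follows from Lemma 1, and the upper bound with $k+1$ layers is Theorem 2. ∎

Theorem 3, and Theorem 4 for $k\ge3$, give superpolynomial bounds only when the error is small. Our last result shows that some restriction of this kind is necessary.

**Proposition 2.** *The game $\Delta$, and the game $\Gamma_k$ for each fixed $k\ge2$, are implemented with error $1/3$ by OLFM systems with three layers and $O(m^3)$ actors.*

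*Proof.* Each game is the sign of a nowhere vanishing sum $\sum_b\gamma_b(y^b)$ of monotone, odd, integer-valued functions bounded by a constant. We can write
$$
\gamma_b(y^b)=\sum_F\big(F(y^b)-F(-y^b)\big),
$$
where $F$ runs over the indicators $\mathbf 1[\gamma_b\ge l]$ for $1\le l\le\max\gamma_b$. Each $F$ is monotone and nonconstant. So it states that each of some nonempty sets $X_1,\dots,X_h$ of players contains a yes. By repeating sets, we use the same constant $h$ for all $F$.

Add two opinion leaders $o$ and $o'$. A *unit* for $F$ and the ordered pair $(o,o')$ has $h+1$ mediators, with predecessor sets $X_1\cup\{o'\},\dots,X_h\cup\{o'\}$ and $\{o\}$. It also has $R$ followers, each with these mediators as predecessors. A follower has mean $2^{-h}F(y^b)$ if $(x_o,x_{o'})=(1,-1)$, and mean $-2^{-h}F(-y^b)$ if $(x_o,x_{o'})=(-1,1)$. For every $b$ and $F$, build $R$ units for $(o,o')$ and $R$ units for $(o',o)$. Add an independent actor if this is needed to make the number of actors odd.

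Fix $y$ and values $x_o\ne x_{o'}$. The total vote of the followers has mean $2^{-h}R^2\sum_b\gamma_b(y^b)$ and variance $O(R^3m)$, and there are $O(Rm)$ other actors. If $R$ is a large enough constant multiple of $m$, Chebyshev's inequality bounds the error by $1/6$.

Finally, give each of $o$ and $o'$ as many private followers as there are actors so far. Their votes cancel when $x_o\ne x_{o'}$. When $x_o=x_{o'}$ they force $C=x_o$, which is correct with probability $1/2$. The total error is at most $\frac12\cdot\frac16+\frac12\cdot\frac12=\frac13$, and there are $O(R^2m)=O(m^3)$ actors. ∎

## 5 Concluding remarks

For decisions that must be reached with exponentially small error under unanimity, no fixed number of steps captures what an OLFM system of polynomial size can do. Each new layer of mediators makes some game exponentially cheaper, and the game $\Delta$ remains expensive at every depth. Theorem 3 and Proposition 2 also show that these societies admit no efficient error reduction: for $\Delta$, passing from error $1/3$ to error $2^{-m}$ raises the number of actors from polynomial to exponential.

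We have proved a separation at constant error only between two and three layers. For $k\ge3$ we do not know whether $\Gamma_k$ needs superpolynomially many actors with $k$ layers at some small constant error, or even at inverse polynomial error. We also do not know whether the exponent $m^{1/(6k)}$ can be replaced by $\Omega(m)$, which would match Proposition 1.

Finally, one may replace unanimity by the qualified majority rules of [2]. Lemma 3 does not extend to all of them, since the majority of three has a negative cubic coefficient. It would be interesting to know which influence rules give small reliable implementations of $\Delta$, and how many layers they need.

## References

1. B. Bollobás. On generalized graphs. *Acta Math. Acad. Sci. Hungar.* 16:447–452, 1965.
2. R. van den Brink, A. Rusinowska and F. Steffen. Measuring power and satisfaction in societies with opinion leaders: dictator and opinion leader properties. *Homo Oeconomicus* 28:161–185, 2011.
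3. R. van den Brink, A. Rusinowska and F. Steffen. Measuring power and satisfaction in societies with opinion leaders: an axiomatization. *Social Choice and Welfare* 41:671–683, 2013.
4. X. Chen, I. C. Oliveira and R. A. Servedio. Addition is exponentially harder than counting for shallow monotone circuits. In *Proc. 49th STOC*, 2017.
5. J. T. Cox and R. Durrett. Nonlinear voter models. In *Random Walks, Brownian Motion, and Interacting Particle Systems*, 189–201. Birkhäuser, 1991.
6. M. Furst, J. B. Saxe and M. Sipser. Parity, circuits, and the polynomial-time hierarchy. *Math. Systems Theory* 17:13–27, 1984.
7. R. B. Griffiths. Correlations in Ising ferromagnets. I. *J. Math. Phys.* 8:478–483, 1967.
8. A. Hajnal, W. Maass, P. Pudlák, M. Szegedy and G. Turán. Threshold circuits of bounded depth. *J. Comput. Syst. Sci.* 46:129–154, 1993.
9. T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56:13–20, 1960.
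10. J. Håstad and M. Goldmann. On the power of small-depth threshold circuits. *Computational Complexity* 1:113–129, 1991.
11. W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58:13–30, 1963.
12. E. Katz and P. F. Lazarsfeld. *Personal Influence*. Free Press, 1955.
13. X. Molinero, F. Riquelme and M. Serna. Social influence as a voting system: a complexity analysis of parameters and properties. arXiv:1208.3751, 2012.
14. X. Molinero, F. Riquelme and M. Serna. Measuring satisfaction in societies with opinion leaders and mediators. arXiv:1605.04399, 2016.
15. B. Monien. How to find long paths efficiently. *Annals of Discrete Mathematics* 25:239–254, 1985.
16. F. Riquelme. Satisfaction in societies with opinion leaders and mediators: properties and an axiomatization. arXiv:1405.3460, 2014.
17. J. M. Swart. A course in interacting particle systems. arXiv:1703.10007, 2017.
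18. A. D. Taylor and W. S. Zwicker. *Simple Games: Desirability Relations, Trading, Pseudoweightings*. Princeton University Press, 1999.
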